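\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Newton method and the closest solution of under-determined quadratic
equations: a Gaussian start under a dimension-free spectral condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an under-determined system, a Newton step goes to the closest solution of
the linearized equations. We compare this point with the closest solution of
the quadratic system $(A_ix,x)=\tr A_i$, $i=1,\dots,m$, $x\in\R^n$, when the
initial point is standard Gaussian. The symmetric matrices $A_i$ are assumed
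orthonormal, with $\|\sum_iA_i^2\|$ below a constant $\eta(\eps)$ that depends
on neither $m$ nor $n$. We prove that the mean squared distance to the solution
set is $(\frac12\pm\eps)m$, and that one Newton step, with small singular
values discarded, comes within mean squared distance $\eps m$ of the closest
exact solution. The number of equations may be proportional to $n$, and no
lower bound on the smallest singular value of the derivative is needed. The
main tool is a deterministic bound on the distance from an arbitrary point to
the solution set, proved by Morse theory under a condition of the same type.
The results are applied to low-rank solutions of semidefinite programs, to
sparse and random systems, and to randomized rounding.
\end{abstract}

\section{Introduction}

Consider a system $P(x)=0$ with $P:\R^n\to\R^m$ and $m<n$. Such a system
usually has many solutions, and a natural one to ask for is the closest to a
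given point $x^0$:
\begin{equation}\label{eq:closest}
d(x^0)=\min\{\|x-x^0\|:\ P(x)=0\}.
\end{equation}
The norm is Euclidean throughout. The Newton step
$x^0-P'(x^0)^\dagger P(x^0)$ solves \eqref{eq:closest} with $P$ replaced by its
linearization. The problem itself is non-convex, and even its feasibility is
hard to decide.

Polyak and Tremba \cite{PT} analyze Newton method under two assumptions on a
ball around $x^0$: the derivative is $L$-Lipschitz, and its smallest singular
value is at least $\mu>0$. If the radius of the ball exceeds $\|P(x^0)\|/\mu$,
their Theorem~3.2 gives
\begin{equation}\label{eq:classical}
d(x^0)\le\|P(x^0)\|/\mu .
\end{equation}
They list the search for the closest solution among their open problems. They
also single out quadratic equations, for which they estimate $L$ through the
largest eigenvalue of the sum of squares of the matrices
\cite[Section~5.3]{PT}.

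We study \eqref{eq:closest} for the quadratic system
\begin{equation}\label{eq:system}
P_i(x)=(A_ix,x)-\tr A_i=0,\quad i=1,\dots,m,\qquad
A_i=A_i^T,\quad \tr A_iA_j=\delta_{ij}.
\end{equation}
Any system of equations $(B_ix,x)=y_i$ whose semidefinite relaxation has a
positive definite solution can be brought to this form
(Section~\ref{sec:under}). Our only assumption on the system is that the same
eigenvalue,
\[
\eta=\|S\|,\qquad S=A_1^2+\dots+A_m^2,
\]
is below a constant.

For a standard Gaussian $x^0$ we have $\E\|P(x^0)\|^2=2m$, and for small $\eta$
most singular values of $P'(x^0)$ are near $2$. So \eqref{eq:classical}
suggests that $d^2\approx m/2$. It does not prove this, because the
\emph{smallest} singular value can tend to zero as $m$ grows. Even with $\mu=2$
and the estimate $L=2\sqrt\eta$, the Kantorovich number $L\|P(x^0)\|/\mu^2$ is
of order $\sqrt{\eta m}$, which is unbounded. Our goal is to show that the
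linearization still predicts both the distance to the closest solution and its
position.

The paper makes three contributions.
\begin{enumerate}
\item For $\eta$ below a constant and for \emph{every} $x^0$, we bound
$d(x^0)^2$ from above by a regularized form of the Lagrange dual of
\eqref{eq:closest} (Theorem~\ref{thm:bound}). The usual dual gives a bound from
below.
\item For $\eta\le\eta(\eps)$ and Gaussian $x^0$ we prove
\[
|\E\,d(x^0)^2-m/2|\le\eps m,\qquad \E\|x^*-x^1\|^2\le\eps m ,
\]
where $x^*$ is any closest solution and $x^1$ is the result of one Newton step
with small singular values discarded (Theorem~\ref{thm:main}). This is the main
result.
\item We deduce that Gaussian rounding of a semidefinite program to rank
$r\ge\eta/\eta(\eps)$ can be corrected to an exactly feasible point, and we
find the size of the smallest correction.
\end{enumerate}
The exact solution is located only to the accuracy stated above. We do not give
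an efficient method for computing it to arbitrary accuracy, and we do not
evaluate $\eta(\eps)$.

We now compare this with earlier work. The closest paper is that of Barvinok
and Rudelson \cite{BR}, from which we take the normalization
\eqref{eq:system}. By Fourier analysis they prove that a solution exists if
$m\ge3$ and $\eta\le10^{-6}/m$. Since $\eta\ge m/n$, this needs
$m=O(\sqrt n)$, and they ask whether $m$ can be proportional to $n$. Their
theorem does not locate a solution. Our condition has no factor depending on
$m$, and solvability is the weakest of its consequences. For systems with
independent Gaussian coefficients, Montanari and Subag \cite{MS} find solutions
with $m$ close to $n$; here the matrices are deterministic. Problem
\eqref{eq:closest} is known to have hidden convexity when $x^0$ is near enough
to a regular solution, by Polyak's convexity principle \cite{Polyak} or by
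local exactness of the semidefinite relaxation \cite{CAPT}. Gauss--Newton
schemes aimed at the minimal-norm solution are developed in \cite{PR}.

Several tools are borrowed. The inertia of linear combinations of the $A_i$ is
the basis of the topological theory of quadrics \cite{AL}. Index conditions in
min-max arguments are classical \cite{LS}, and we apply degree theory in the
space of multipliers as in \cite{BRV}. The use of mutual information to bound
the bias of an adaptive choice is from \cite{RZ,XR}. Compressing a vector so as
to preserve many quadratic forms is an idea used in matrix discrepancy
\cite{HRS}.

Section~\ref{sec:under} collects elementary properties of \eqref{eq:system}.
Section~\ref{sec:existence} contains the deterministic bound, and
Section~\ref{sec:main} the main theorem. Special cases follow in
Section~\ref{sec:special}, and open questions in Section~\ref{sec:concl}.

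\section{Under-determined quadratic systems}\label{sec:under}

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator,
Frobenius and trace norms, and $\langle A,B\rangle=\tr A^TB$. We identify
$\lambda\in\R^m$ with $\sum_i\lambda_iA_i$. This is an isometry onto the span
$\cL$ of the $A_i$. The matrix $S$ does not depend on the orthonormal basis of
$\cL$, and
\[
\tr S=m,\qquad \tr S^2\le\eta m,\qquad \sum_i\|A_ih\|^2\le\eta\|h\|^2 .
\]

Suppose we are given equations $(B_ix,x)=y_i$ and a matrix $X\succ0$ with
$\tr B_iX=y_i$. Substitute $x=X^{1/2}u$ and choose an orthonormal basis in the
span of the matrices $X^{1/2}B_iX^{1/2}$. This gives an equivalent system
\eqref{eq:system}. In the original variables our initial point has covariance
$X$, and distances are measured in the norm $\|X^{-1/2}x\|$.

Two examples show the role of $\eta$. First, split $x$ into $m$ blocks
$x_{(i)}\in\R^r$ and require $\|x_{(i)}\|^2=r$. Then $\eta=1/r$, and the
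singular values of $P'(x)$ are $2\|x_{(i)}\|/\sqrt r$. At a Gaussian point the
smallest of them tends to zero in probability when $m\to\infty$ with $r$ fixed.
So small $\eta$ does not provide a constant $\mu$. Second, let $x$ be a
$k\times r$ matrix and require $xx^T=rI$. Then $\eta=(k+1)/(2r)$, and there is
no solution for $r=k-1$. So the threshold for $\eta$ cannot exceed $1/2$.

Let $q(z)$ be the vector with entries $(A_iz,z)$, and let $J(x)=P'(x)/2$ be the
matrix with rows $(A_ix)^T$. Thus $J(x)^TA=Ax$ for $A\in\cL$. From now on $g$
is a standard Gaussian vector in $\R^n$, and
\[
R=P(g)\in\cL,\qquad J=J(g),\qquad G=JJ^T,\qquad P(g+z)=R+2Jz+q(z).
\]

\begin{lemma}\label{lem:moments}
For $\eta$ below an absolute constant, and with an absolute constant $C$,
\[
\E\|R\|_F^2=2m,\qquad \E\|G-I\|_F^2\le2\eta m,\qquad
\E\|(G-I)R\|^2\le C\eta m .
\]
In particular $\E\|Rg\|^2=\E(R,GR)=2m+O(\sqrt\eta\,m)$.
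\end{lemma}

\begin{proof}
The variance of $(Bg,g)$ is at most $2\|B\|_F^2$, with equality for symmetric
$B$. This gives the first two claims, since $\sum_{i,j}\|A_iA_j\|_F^2=\tr S^2$.

For the third, we use the inequality
$\E((u,g)-\dv u)^2\le\E\|u\|^2+\E\|u'\|_F^2$ for a polynomial vector field $u$,
which follows from Gaussian integration by parts. Take $u_i=A_iRg$. Then
\[
(u_i,g)=(GR)_i,\qquad u_i'=A_i(R+2J^TJ),\qquad \dv u_i=R_i+2\pi_i,
\]
where $\pi_i=\sum_j(A_jA_iA_jg,g)$. We have $\E\pi_i=\langle A_i,S\rangle$.
Also $\|\sum_jA_jA_iA_j\|_F\le\eta$, because
$|\tr XA_jA_iA_j|\le\|XA_j\|_F\|A_iA_j\|_F$ for every $X$. Hence
$\E\|\pi\|^2\le\eta m+2\eta^2m$. Summation over $i$ gives
\[
\E\|(G-I)R\|^2\le2\eta\,\E\big(\|Rg\|^2+\|R+2J^TJ\|_F^2\big)+8\E\|\pi\|^2 .
\]
Finally, $\|J^TJ\|_F=\|G\|_F$ and $\|Rg\|^2\le2\|R\|_F^2+\|(G-I)R\|^2$. For
small $\eta$ the last term is absorbed by the left-hand side.
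\end{proof}

\section{Preliminaries and the existence theorem}\label{sec:existence}

We use two standard facts about functions of symmetric matrices \cite{Bhatia}.
If $f$ is $1$-Lipschitz, then $\|f(A)-f(B)\|_F\le\|A-B\|_F$. If $f$ is smooth,
then so is $\tr f(A)$, and in an eigenbasis of $A$
\begin{equation}\label{eq:DK}
\frac{d^2}{dt^2}\tr f(A+tB)\Big|_{t=0}
=\sum_{j,l}\frac{f'(\lambda_j)-f'(\lambda_l)}{\lambda_j-\lambda_l}B_{jl}^2 ,
\end{equation}
where the quotient means $f''(\lambda_j)$ for equal eigenvalues. We also need a
deformation lemma of a familiar kind.

\begin{lemma}\label{lem:morse}
Let $F$ be a $C^\infty$ function on an open set $\mathcal U\subset\R^N$, and
let all sets $\{F\ge a\}$ be closed in $\R^N$. Suppose that
\begin{enumerate}
\item[(i)] there is no sequence with $\|u_j\|\to\infty$, $F(u_j)$ bounded and
$\|u_j\|\,\|\nabla F(u_j)\|\to0$;
\item[(ii)] at each critical point the Hessian has at least $m$ positive
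eigenvalues.
\end{enumerate}
Then, for every $b$, every smooth map of the $(m-1)$-dimensional sphere into
$\mathcal U$ is homotopic in $\mathcal U$ to a map into $\{F>b\}$.
\end{lemma}

\begin{proof}
Take $a<b$ below all values of $F$ on the image of the sphere. By (i), the
critical points between any two levels form a compact set. After an arbitrarily
$C^2$-small perturbation with compact support, we may therefore assume that the
slab $\{a\le F\le b+1\}$ contains finitely many critical points, all
non-degenerate and satisfying (ii).

Put $\theta^2=1+\|u\|^2$ and consider the flow
$\dot u=\theta^2\nabla F/(1+\theta^2\|\nabla F\|^2)^{1/2}$. It increases $F$
and has speed at most $\theta$, so it exists for all positive times. By (i),
$\dot F$ is bounded away from zero in the slab outside a large ball. A
trajectory that stays in the slab thus spends a finite time outside the ball.
It is then bounded, and converges to a critical point.

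The stable manifolds of these points have codimension at least $m$. By Sard's
theorem a small generic translate of the sphere misses all of them. Every point
of the translate then flows above the level $b+1$, and by compactness one time
suffices for all points.
\end{proof}

Fix $\delta\in(0,1/10]$. Until the end of Section~\ref{sec:upper}, $C$ denotes
constants that depend only on $\delta$. Put
\[
H(t)=\min\{t^2,|t|\},\qquad \chi(t)=\frac{t^2}{1+t^2},\qquad
\bar w(t)=\frac t{1-t}+\frac{2\delta t^2}{(1-t)^2},\quad \bar w(1)=+\infty .
\]

\begin{lemma}\label{lem:functions}
There are $C^\infty$ functions $w,\psi$ and a number $c\in(0,\delta/2]$ such
that:
\begin{enumerate}
\item[(a)] $w\le\bar w$, $w+1/\delta$ has compact support, and
$w(t)=t+(1-\delta)t^2$ for $|t|\le\delta$;
\item[(b)] $\psi(t)=t^2/2$ for $|t|\le1/2$, $\psi''$ has compact support, and
$\psi''(t)\ge0$ for $t\le1+\delta/2$;
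\item[(c)] $w(t)-t\ge(1-2\delta)t^2\,1_{|t|\le\delta}+cH(t)+c\psi(t)$ for all
$t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\bar w\ge-1/(8\delta)$, and
$\bar w(t)-t=t^2(1-t+2\delta)/(1-t)^2$ is positive for $0\ne t\le1+\delta$. We
require that $w\le\bar w$ everywhere and $w(t)>t$ for $0\ne t\le1+\delta$.
These conditions are convex in $w$. They are met by $t+(1-\delta)t^2$ near
$[-\delta,\delta]$, by $-1/\delta$ for $|t|>1/\delta$, and by a suitable
constant near any other point. A partition of unity gives $w$. For small $c>0$,
\[
w(t)-t\ge(1-2\delta)t^2\,1_{|t|\le\delta}+2cH(t),\qquad t\le1+\delta .
\]

Let $\psi_0,\psi_1$ be smooth convex functions that vanish at $0$ together with
their derivatives. Choose $\psi_0''\le1$ supported in $[-1,1]$ and equal to $1$
on $[-1/2,1/2]$; then $\psi_0\le H$. Choose $\psi_1''\not\equiv0$ supported in
$[1+\delta/2,1+\delta]$; then $\psi_1(t)/t$ is bounded away from zero for
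$t\ge1+\delta$. The function $\psi=\psi_0-N\psi_1$ satisfies (b), and satisfies
(c) for large $N$.
\end{proof}

Write $\Psi(A)=\tr\psi(A)$. Let $A^\flat$ be the matrix obtained from $A$ by
setting to zero the eigenvalues outside $[-\delta,\delta]$. By (c),
\begin{equation}\label{eq:key}
\tr w(A)-\tr A\ge(1-2\delta)\|A^\flat\|_F^2+c\tr H(A)+c\Psi(A).
\end{equation}
For a point $x^0$ and a constant $K$ define
\begin{align*}
\Sigma(A)&=\sum_i(\chi(A)A_ix^0,A_ix^0)\le(Sx^0,x^0),\\
V(x^0)&=\max_{A\in\cL,\ \Psi(A)\ge0}
\big\{\tr A-(w(A)x^0,x^0)+K\Sigma(A)\big\}.
\end{align*}
Since $w$ is bounded, \eqref{eq:key} shows that $\tr A\to-\infty$ when
$A\to\infty$ with $\Psi(A)$ bounded below. So the maximum is attained, and
$A=0$ gives $V\ge0$.

\begin{theorem}\label{thm:bound}
There are positive $K$ and $\eta_0$, depending only on $\delta$, such that for
$\eta\le\eta_0$ system \eqref{eq:system} is solvable and
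\[
d(x^0)^2\le\frac{V(x^0)}{1-4\delta}\qquad\text{for every }x^0\in\R^n .
\]
\end{theorem}

For comparison, weak duality says that $d(x^0)^2$ is at least the supremum of
$\tr A-(A(I-A)^{-1}x^0,x^0)$ over $A\in\cL$, $A\prec I$. In $V$ the function
$t/(1-t)$ is replaced by the bounded function $w$, the constraint $A\prec I$ is
replaced by an averaged one, and the term $K\Sigma$ is added.

\begin{proof}
Fix $D>V(x^0)/(1-4\delta)$. For $(A,x)\in\cL\times\R^n$ write $z=x-x^0$ and
\[
Q(A,x)=(Ax,x)-\tr A-\|z\|^2=\langle A,P(x)\rangle-\|z\|^2 .
\]
We shall deform a small sphere around $A=0$ into the set $\{Q>0\}$, keeping
$Q>-D$ and $A\ne0$ on the way.

\emph{Step 1: the function $F$.} Let $D_1=D+K(Sx^0,x^0)$. Put $\beta(t)=0$ for
$t\le D_1$, and $\beta(t)=(t-D_1)^2e^{-1/(t-D_1)}$ for $t>D_1$. Let $p_0>0$ be
an upper bound for $\Psi$ on the bounded set
\begin{equation}\label{eq:set}
\{A\in\cL:\ \Psi(A)\ge0,\ \tr A\ge-D_1-\sqrt{2D_1}\,\|x^0\|\}.
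\end{equation}
Define
\[
p=\Psi(A)+\beta(Q),\qquad \mathcal U=\{p>0,\ Q>-D\},\qquad
F=\ln\frac p{p+p_0}+2\delta\ln(Q+D).
\]
At $A=0$ we have $p=0$, so $A\ne0$ on $\mathcal U$. Also $F\to-\infty$ at
every boundary point of $\mathcal U$, so the sets $\{F\ge a\}$ are closed. The
gradient is $\nabla F=\nu(s\nabla\Psi+\nabla Q)$, where
\[
\nu=\frac{p_0\beta'(Q)}{p(p+p_0)}+\frac{2\delta}{Q+D},\qquad
s=\frac{p_0}{p(p+p_0)\nu}>0 .
\]
If $Q\le D_1$, then $\Psi=p>0$. If $Q>D_1$, then $s\le1/\beta'(Q)$ and
\begin{equation}\label{eq:sPsi}
s\Psi\ge-\beta(Q)/\beta'(Q)\ge-(Q-D_1)/2 .
\end{equation}
Let $\rho(t)=\psi(t)-t\psi'(t)=-\int_0^tu\psi''(u)\,du$. This function is
bounded. The derivative of $F$ in the direction $(A,0)$ equals
\begin{equation}\label{eq:euler}
\nu\big(T-s\tr\rho(A)\big),\qquad\text{where }T=s\Psi+Q+\|z\|^2 .
\end{equation}

\emph{Step 2: condition (i).} Suppose that a sequence violates (i). Along it
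$s$ is bounded. Indeed, for $Q\ge D_1+1$ we have $s\le1/\beta'\le e/2$. For
$Q\le D_1+1$ the lower bound on $F$ keeps $p$ away from zero, and
$s\le(Q+D)/(2\delta p)$.

By \eqref{eq:sPsi}, $T\ge Q/2+\|z\|^2-D/2$ on $\mathcal U$. So whenever
$Q+\|z\|^2$ is large, \eqref{eq:euler} is at least $\nu(Q+D)/4\ge\delta/2$.
But \eqref{eq:euler} tends to zero. Hence $Q$ and $x$ are bounded, and $\nu$ is
bounded away from zero. Now $\nabla_xF=2\nu(Ax-z)\to0$ shows that $Ax$ is
bounded, and then so is $\tr A$. Since $\Psi>-\beta(Q)$, inequality
\eqref{eq:key} bounds $A$. This is a contradiction.

\emph{Step 3: an inequality at critical points.} At a critical point $Ax=z$ and
$T=s\tr\rho(A)$. We claim that
\begin{equation}\label{eq:T}
T>\max\{\tfrac12\|z\|^2,\ K\Sigma(A)\}.
\end{equation}
Recall that $K\Sigma<D_1$. If $Q>D_1$, then \eqref{eq:sPsi} gives
$T\ge D_1+\|z\|^2$. If $Q\le D_1$ and $\|z\|^2>2D_1$, then
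$T>\|z\|^2-D\ge\|z\|^2/2>D_1$. In both cases \eqref{eq:T} holds.

Let $Q\le D_1$ and $\|z\|^2\le2D_1$. From $Ax=z$ we get $\tr A=(x^0,z)-Q$. So
$A$ belongs to \eqref{eq:set}, whence $\Psi\le p_0$ and
$s\Psi\ge(Q+D)/(4\delta)$. In an eigenbasis of $A$ we have
$(1-\lambda_j)z_j=\lambda_jx_j^0$. For $\lambda_j\ne1$ this gives
\[
\lambda_jx_j^2-z_j^2+2\delta z_j^2=\bar w(\lambda_j)(x^0_j)^2
\ge w(\lambda_j)(x^0_j)^2 .
\]
For $\lambda_j=1$ we have $x_j^0=0$, and the inequality between the outer terms
still holds. Summing, and using the definition of $V$, we obtain
$Q+2\delta\|z\|^2\ge K\Sigma-V$. Since $D-V>4\delta D$,
\[
T>\frac{D-V+K\Sigma-2\delta\|z\|^2}{4\delta}-D+\|z\|^2
\ge K\Sigma+\tfrac12\|z\|^2 .
\]
This proves \eqref{eq:T}.

\emph{Step 4: condition (ii).} At a critical point let $\Pi$ and $\Pi'$ be the
spectral projectors of $A$ for $\lambda>1+\delta/2$ and for $|\lambda|>1/2$.
Let $k$ and $k'$ be their ranks. For $t\le1+\delta/2$ we have $\rho(t)\le0$,
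and $\rho(t)\le-1/8$ if also $|t|>1/2$. By \eqref{eq:T},
\[
0<\tr\rho(A)\le Ck-(k'-k)/8 .
\]
Hence $k\ge1$, $k'\le Ck$ and $T/s\le Ck$.

By \eqref{eq:DK}, $\Psi''[B,B]\ge\|B\|_F^2-C\|\Pi'B\|_F^2$. The second
derivative of $Q$ in the direction $(B,h)$ is $2((A-I)h,h)+4(h,Bx)$. For
$B\in\cL$ and $h$ in the range of $\Pi$, the second derivative of $s\Psi+Q$,
with $s$ fixed, is therefore at least
\[
\frac\delta2\|h\|^2+s\big(\|B\|_F^2-\mathcal E(B)\big),\qquad
\mathcal E(B)=C\|\Pi'B\|_F^2+\frac8{\delta s}\|\Pi Bx\|^2 .
\]
We estimate the trace of the non-negative quadratic form $\mathcal E$ on $\cL$.
First, $\sum_i\|\Pi'A_i\|_F^2\le\eta k'$. Second, $\Pi\preceq2\chi(A)$ and
\eqref{eq:T} give
\[
\sum_i\|\Pi A_ix\|^2\le2\eta\|z\|^2+4\Sigma(A)\le4(\eta+1/K)T .
\]
So the trace is at most $C(\eta+1/K)k$, with $C$ independent of $K$. Choose $K$
and $\eta_0$ so that this is less than $k$. Then $\mathcal E$ has at most $k-1$
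eigenvalues that are $\ge1$. The Hessian of $s\Psi+Q$ is thus positive definite
on a subspace of dimension $k+m-(k-1)=m+1$.

At a critical point $\nabla Q=-s\nabla\Psi$. On the orthogonal complement of
$\nabla\Psi$, the Hessian of $F$ is therefore $\nu$ times that of $s\Psi+Q$.
This costs at most one dimension, and (ii) follows.

\emph{Step 5: the solution.} For small $r$ we have $Q>-D$ on the ball
$\{(A,x^0):\|A\|_F\le r\}$, and its boundary sphere lies in $\mathcal U$. By
Lemma~\ref{lem:morse} this sphere can be deformed in $\mathcal U$ into
$\{F>2\delta\ln D\}$, where $Q>0$. Attach the homotopy to the ball. We obtain a
continuous map $\xi\mapsto(A(\xi),x(\xi))$ of a closed $m$-dimensional ball,
with $Q>-D$ everywhere and $Q>0$ on the boundary.

Since $A\ne0$ on $\mathcal U$, the map $A(\xi)$ has degree one about $0$. On
the boundary $\langle A(\xi),P(x(\xi))\rangle>0$, so the linear homotopy shows
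that $P(x(\xi))$ has degree one too. Hence $P(x(\xi))=0$ for some $\xi$. At
this point $\|z\|^2=-Q<D$.
\end{proof}

\section{Main algorithm and its analysis}\label{sec:main}

Let $M^\ddagger$ denote the pseudoinverse of a matrix $M$ taken after its
singular values below $1$ have been set to zero.

\begin{framed}
\noindent Algorithm 1 (Newton step from a random point)
\[
x^0\sim\mathcal N(0,I_n),\qquad x^1=x^0-P'(x^0)^\ddagger P(x^0).
\]
\end{framed}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $\eta(\eps)>0$, independent of $m$ and $n$, with
the following property. If system \eqref{eq:system} has $\eta\le\eta(\eps)$,
then it is solvable, and the points of Algorithm~1 satisfy
\[
\Big|\E\,d(x^0)^2-\frac m2\Big|\le\eps m,\qquad
\E\max_{x^*}\|x^*-x^1\|^2\le\eps m .
\]
The maximum is over all solutions $x^*$ closest to $x^0$. The same holds for
the simplified step $\hat x^1=x^0-\frac14P'(x^0)^TP(x^0)$.
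\end{theorem}

The proof has two parts. We first bound the distance by evaluating
Theorem~\ref{thm:bound} at $x^0=g$. We then show that a solution at such a
distance must be near $x^1$. In both parts an optimizer depends on $g$, and we
replace it by a noisy version that carries little information about $g$.

A \emph{message} is a function $Y$ of $g$ and of auxiliary randomness
independent of $g$. Mutual information is denoted by $\cI$. The matrix
$\Xi=\sum_i\xi_iA_i$ is a standard Gaussian vector in $\cL$, independent of
$g$. It satisfies
\[
\E\,\Xi^2=S,\qquad \E\tr\Xi^4\le3\tr S^2\le3\eta m .
\]
All optimizers are chosen as measurable functions of $g$.

\subsection{The distance to the solution set}\label{sec:upper}

Put $W=gg^T-I$.

\begin{lemma}\label{lem:DV}
Let $Y$ be a message, $\cI=\cI(g;Y)$, and let $B=B(Y)$ be symmetric with
$\|B\|\le b$. Then
\[
|\E\langle B,W\rangle|\le2\sqrt{\cI\,\E\|B\|_F^2}+2b\,\cI .
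\]
If also $B\succeq0$, then $\E(Bg,g)\le2\E\tr B+3b\,\cI$.
\end{lemma}

\begin{proof}
For a fixed $B$ and $0<\lambda<1/(2b)$, diagonalization gives
$\ln\E e^{\pm\lambda\langle B,W\rangle}\le\lambda^2\|B\|_F^2/(1-2\lambda b)$.
Apply the Donsker--Varadhan inequality to the conditional law of $g$ given $Y$,
and average. With $v=\E\|B\|_F^2$ we get
$|\E\langle B,W\rangle|\le\cI/\lambda+\lambda v/(1-2\lambda b)$. Take
$1/\lambda=2b+\sqrt{v/\cI}$. For the second claim use $v\le b\,\E\tr B$.
\end{proof}

Let $A=A(g)$ be a maximizer in the definition of $V(g)$. From $V\ge0$ and
\eqref{eq:key} we get $\tr H(A)\le C(n+\|g\|^2)$, so $A$ has finite moments.
Put
\[
M=m+\E\tr H(A),\qquad a^2=\E\|A^\flat\|_F^2\le M,\qquad Y_r=A+r\Xi .
\]
The next lemma says that, to first order, only the small eigenvalues of $A$
carry information.

\begin{lemma}\label{lem:channel}
For $r>0$ we have $\sqrt{2\cI(g;Y_r)}\le a/r+C\eta^{1/6}r^{-1/3}\sqrt M$.
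\end{lemma}

\begin{proof}
Let $e(r)^2=\E\|A-\E[A\,|\,Y_r]\|_F^2$. For a square integrable vector observed
in Gaussian noise, the identity of Guo, Shamai and Verd\'u \cite{GSV} states
that
\begin{equation}\label{eq:immse}
2\cI(A;Y_r)=\int_0^{r^{-2}}e(\gamma^{-1/2})^2\,d\gamma .
\end{equation}
Here $\cI(A;Y_r)=\cI(g;Y_r)$, as $A$ is a function of $g$.

We bound $e(r)$ by the error of soft thresholding, following \cite{KLT}. Let
$f(t)=\operatorname{sign}(t)\max\{|t|-\theta,0\}$ and $A^\sharp=A-A^\flat$.
Note that $\|A^\sharp\|_1\le\tr H(A)/\delta$. Suppose that $\|E\|\le\theta$ and
$\hat A=f(A+E)$. Then $\hat A-A=E-\theta X$, where $\|X\|\le1$ and
$\langle X,\hat A\rangle=\|\hat A\|_1$. Hence
$\langle\hat A-A,\hat A-A^\sharp\rangle\le2\theta\|A^\sharp\|_1$, and by
polarization
\[
\|\hat A-A\|_F^2\le\|A^\flat\|_F^2+4\theta\|A^\sharp\|_1 .
\]
Take $E=r\Xi-f(r\Xi)$. Then
$\|f(Y_r)-\hat A\|_F^2\le\|f(r\Xi)\|_F^2\le r^4\theta^{-2}\tr\Xi^4$. With
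$\theta=(r^4\eta)^{1/3}$ we obtain $e(r)\le a+C(r^4\eta)^{1/6}\sqrt M$. Insert
this in \eqref{eq:immse} and use Minkowski's inequality.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $\eta\le1/8$, $r\ge0$ and $r^2\eta\le1/8$. Then, with $x^0=g$ in $\Sigma$,
\[
\E\tr\chi(Y_r)+\E(\chi(Y_r)g,g)\le C(1+r^2)M,\qquad
\E\,\Sigma(Y_r)\le C(1+r^2)\eta M .
\]
\end{lemma}

\begin{proof}
Let $\Phi(A)=(I-\mathrm iA)^{-1}-I$, so that $(\chi(A)h,h)=\|\Phi(A)h\|^2$. The
resolvents have norm at most $1$, and the resolvent identity gives
\[
\E_\Xi\|(\Phi(Y_r)-\Phi(A))h\|^2\le r^2\,\E_\Xi\|\Xi(h+\Phi(A)h)\|^2
\le2r^2(Sh,h)+\tfrac14\|\Phi(A)h\|^2 .
\]
Therefore
\begin{equation}\label{eq:compare}
\E_\Xi\,\chi(Y_r)\preceq3\chi(A)+4r^2S,\qquad
\chi(A)\preceq4\E_\Xi\,\chi(Y_r)+8r^2S .
\end{equation}
Since $\chi\le H$, the bound on the trace follows. Next, $\cI(g;Y_1)\le CM$ by
Lemma~\ref{lem:channel}. Apply the second part of Lemma~\ref{lem:DV} to
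$\chi(Y_1)$, and then to $\sum_iA_i\chi(Y_1)A_i$. The latter matrix has norm at
most $\eta$ and trace at most $\eta\tr\chi(Y_1)$. This proves the lemma for
$r=1$. The second inequality in \eqref{eq:compare} transfers the bounds to
$r=0$, and the first one then transfers them to all $r$. Here we use
$\E(Sg,g)=m$ and $\E\sum_i(SA_ig,A_ig)\le\eta m$.
\end{proof}

\begin{lemma}\label{lem:uniform}
For $\eta$ below an absolute constant,
\[
|\E\langle w(A),W\rangle|\le(1+\delta)a\sqrt{2m}+C\eta^{1/10}M .
\]
\end{lemma}

\begin{proof}
Put $\sigma=\eta^{-1/10}$. We first prove the bound with $Y_\sigma$ in place of
$A$. Let $f(t)=\min\{|t|,\delta\}$. Then $f^2\le H$ and
$w^2\le(1+\delta)^2f^2+C\,1_{|t|>\delta}$. We have
$\|f(Y_\sigma)\|_F\le\|f(A)\|_F+\sigma\|\Xi\|_F$. By Weyl's inequalities, the
number of eigenvalues of $Y_\sigma$ outside $[-\delta,\delta]$ is at most
$C(\tr H(A)+\sigma^4\tr\Xi^4)$. Together with Lemma~\ref{lem:channel}, this
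gives
\[
\sqrt{\E\|w(Y_\sigma)\|_F^2}\le(1+\delta)\sigma\sqrt m+C\sqrt M,\qquad
\sqrt{2\cI(g;Y_\sigma)}\le\frac{a+C\eta^{1/10}\sqrt M}{\sigma}.
\]
Lemma~\ref{lem:DV} now yields the required bound for
$\E\langle w(Y_\sigma),W\rangle$.

It remains to remove the noise. By the heat equation, the derivative of
$\E_\Xi w(Y_r)$ with respect to $r^2$ is $\frac12\E_\Xi\Delta w(Y_r)$, where
$\Delta$ is the Laplacian on $\cL$. Since $\sigma^4\sqrt\eta=\eta^{1/10}$, it
suffices to prove
\begin{equation}\label{eq:laplace}
|\E\langle\Delta w(Y_r),W\rangle|\le C\sigma^2\sqrt\eta\,M,\qquad
0\le r\le\sigma .
\end{equation}
Write $w(t)=-1/\delta+\int e^{\mathrm i\omega t}\hat w(\omega)\,d\omega$, with
$\hat w$ rapidly decreasing. Duhamel's formula gives
\[
\Delta w(Y_r)=-2\int\omega^2\hat w(\omega)\int\sum_iU_1A_iU_2A_iU_3\,
d\alpha\,d\omega,\qquad U_j=e^{\mathrm i\alpha_j\omega Y_r},
\]
where the inner integral is over the simplex $\alpha_j\ge0$, $\sum_j\alpha_j=1$.
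Note that $(U_j-I)^*(U_j-I)\preceq8(1+\omega^2)\chi(Y_r)$.

Compare the $m$-tuples $(A_iU_1^*g)_i$ and $(U_2A_iU_3g)_i$ with $(A_ig)_i$,
whose mean squared norm is $m$. Their squared distances from it are at most
\[
\eta\|(U_1^*-I)g\|^2\qquad\text{and}\qquad
2\eta\|(U_3-I)g\|^2+2\sum_i\|(U_2-I)A_ig\|^2 .
\]
By Lemma~\ref{lem:chi} both have mean at most $C(1+\omega^2)\sigma^2\eta M$. By
the Cauchy--Schwarz inequality,
\[
\Big|\E\sum_ig^TU_1A_iU_2A_iU_3g-m\Big|\le C(1+\omega^2)\sigma^2\sqrt\eta\,M .
\]
The same argument applies if we keep the $U_j$ and replace $g$ by an
independent Gaussian vector; it then needs only the bound on $\E\tr\chi(Y_r)$.
This gives the same estimate for $\E\sum_i\tr U_1A_iU_2A_iU_3$. Subtracting and
integrating, we get \eqref{eq:laplace}.
\end{proof}

We can now bound $V(g)=\tr(A-w(A))-\langle w(A),W\rangle+K\Sigma(A)$. By
\eqref{eq:key}, Lemma~\ref{lem:uniform}, and Lemma~\ref{lem:chi} with $r=0$,
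\[
\E V(g)\le-(1-2\delta)a^2+(1+\delta)a\sqrt{2m}-c(M-m)+C\eta^{1/10}M .
\]
Take $\eta\le\eta_0$ so small that $C\eta^{1/10}\le c$, and maximize over $a$.
Theorem~\ref{thm:bound} gives
\begin{equation}\label{eq:upper}
\E\,d(g)^2\le\frac m{1-4\delta}
\left(\frac{(1+\delta)^2}{2(1-2\delta)}+\frac\delta2\right).
\end{equation}

\subsection{The position of the closest solution}

It suffices to treat an arbitrary sequence of systems with $\eta\to0$; no
restriction is put on $m$ and $n$. The symbols $O$ and $o$ refer to this
sequence. For random vectors we write $X\approx X'$ if $\E\|X-X'\|^2=o(m)$.
Since $\delta$ is arbitrary, \eqref{eq:upper} says that
$\E\,d(g)^2\le m/2+o(m)$.

A solution $g+z$ satisfies $R+2Jz+q(z)=0$. We must rule out that the quadratic
term cancels a fixed share of $R$. The first lemma shows that $q(z)$ carries
little information when $z$ is an eigenvector of a suitable matrix in $\cL$.

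\begin{lemma}\label{lem:sketch}
Let $z=z(g)$ and $\Lambda=\Lambda(g)\in\cL$ satisfy $\Lambda z=z$ and
$\E(\|z\|^2+\|\Lambda\|_F^2)=O(m)$. Then there are a message $Y$ with
$\cI(g;Y)=o(m)$ and a function $b(Y)$ with $q(z)\approx b(Y)$.
\end{lemma}

\begin{proof}
Put $\tau=\eta^{1/4}$ and $Y'=\Lambda+\tau^{-1/2}\Xi$. Let $\Pi$ be the
spectral projector of $Y'$ for the eigenvalues $\ge1/2$. Then
$\E\tr\Pi\le4\E\|Y'\|_F^2=O(m/\tau)$. From $(Y'-I)z=\tau^{-1/2}\Xi z$ we get
\[
\E\|(I-\Pi)z\|^2\le4\tau^{-1}\E\|\Xi z\|^2=O(\eta m/\tau).
\]
Let $\Omega=\tau^{-1}\Pi+\tau(I-\Pi)$ and $Y''=z+\Omega^{1/2}\zeta_0$, where
$\zeta_0$ is an independent standard Gaussian vector. Take $Y=(Y',Y'')$. We use
the chain rule and compare each conditional law with the centered Gaussian law
of the same covariance:
\[
2\cI(g;Y)\le\tau\E\|\Lambda\|_F^2+\E(\Omega^{-1}z,z)
=O(\tau m+\eta m/\tau^2)=o(m).
\]
Put $b_i=(A_iY'',Y'')-\tr A_i\Omega$. Given $g$ and $Y'$, the mean of
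$\|b-q(z)\|^2$ is
\[
4\sum_i\|\Omega^{1/2}A_iz\|^2+2\sum_i\tr(A_i\Omega)^2
\le4\eta\|z\|^2/\tau+2\tr S\Omega^2 .
\]
Finally, $\tr S\Omega^2\le\eta\tau^{-2}\tr\Pi+\tau^2m$, which has mean
$O(\tau m)$.
\end{proof}

The vector $b(Y)$ may be much longer than $\sqrt m$, so a small correlation
with $R$ would not be enough. We need a substitute for $R$ that is exactly
uncorrelated with it.

\begin{lemma}\label{lem:stein}
Let $Y$ be a message with $\cI=\cI(g;Y)=o(m)$. Put $t=(\eta+\cI/m)^{1/4}$ and
$\tilde g=\sqrt{1-t}\,g+\sqrt t\,\zeta$, where $\zeta$ is a standard Gaussian
vector independent of $(g,Y)$. Then there is a square integrable random
$N\in\cL$ with
\[
\E[N\,|\,Y]=0,\qquad N\approx R,\qquad N\tilde g\approx Rg .
\]
Moreover, $P(\tilde g)\approx R$.
\end{lemma}

\begin{proof}
Let $\tilde R,\tilde J,\tilde G$ be the values of $R,J,G$ at $\tilde g$. For a
polynomial map $f$ of degree at most $3$, the Hermite expansion gives
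$\E\|f(\tilde g)-f(g)\|^2\le3t\,\E\|f(g)\|^2$. By Lemma~\ref{lem:moments},
$\tilde R\approx R$ and $\tilde R\tilde g\approx Rg$. So it is enough to find
$N$ with zero conditional mean and $(I+\tilde G)^{1/2}(N-\tilde R)\approx0$.

The vector $\zeta'=\sqrt t\,g-\sqrt{1-t}\,\zeta$ is standard Gaussian and
independent of $\tilde g$. Put $\bar\zeta=\E[\zeta'\,|\,\tilde g,Y]$. The
squared norm of the mean of a law is at most twice its relative entropy with
respect to the standard Gaussian law. Hence
\[
\E\|\bar\zeta\|^2\le2\cI(\zeta';Y\,|\,\tilde g)
\le2\cI(\zeta',\tilde g;Y)=2\cI .
\]
Let $\Gamma=(I+t\tilde G)^{-1}$ and $U=\Gamma\tilde J$, regarded as functions
of $\tilde g$. With the divergence taken row by row, define
\[
N=U\tilde g-\dv U-\sqrt{(1-t)/t}\;U\bar\zeta .
\]
Integration by parts in $\zeta$ gives
$\E[U\zeta\,|\,Y]=\sqrt t\,\E[\dv U\,|\,Y]$. Since
$\zeta=\sqrt t\,\tilde g-\sqrt{1-t}\,\zeta'$, this means that $\E[N\,|\,Y]=0$.

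To compute the divergence we use
$\partial_k\Gamma=-t\Gamma(J(e_k)\tilde J^T+\tilde JJ(e_k)^T)\Gamma$. The
result is
\[
U\tilde g-\dv U=\Gamma\tilde R+t\Gamma(\alpha+\tilde JS_\Gamma\tilde g),\qquad
\alpha_i=\langle A_i,\tilde J^T\Gamma\tilde J\rangle,\quad
S_\Gamma=\sum_{i,j}\Gamma_{ij}A_iA_j .
\]
Here $\|\alpha\|\le\|\tilde G\|_F$, $0\preceq S_\Gamma\preceq S$, and
$\Gamma\tilde R-\tilde R=-t\Gamma\tilde G\tilde R$. Also
\[
\|(I+\tilde G)^{1/2}\Gamma\|\le t^{-1/2},\qquad
\|(I+\tilde G)^{1/2}\Gamma\tilde J\|\le t^{-1}.
\]
Therefore
\[
\|(I+\tilde G)^{1/2}(N-\tilde R)\|
\le\sqrt t\,\big(\|\tilde G\tilde R\|+\|\tilde G\|_F\big)
+\|S_\Gamma\tilde g\|+t^{-3/2}\|\bar\zeta\| .
\]
The mean square of the first term is $O(tm)$ by Lemma~\ref{lem:moments}. Those
of the other two are at most $\eta m$ and $2\cI/t^3\le2tm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\kappa\in(0,1)$. We give the linear and the quadratic term separate
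variables, and minimize over $y,z\in\R^n$ the function
\[
\mathcal F(y,z)=-(y,Rg)+\kappa(\|y\|^2+\|z\|^2)+\kappa^{-1}\|E\|_F^2,\qquad
E=R+2Jy+q(z)\in\cL .
\]
Comparison with $y=z=0$ shows that at a minimizer
\[
\|y\|^2+\|z\|^2+\|E\|_F^2\le C_\kappa(\|R\|_F^2+\|Rg\|^2),
\]
with $C_\kappa$ depending only on $\kappa$. The right-hand side has mean $O(m)$
and finite moments. Stationarity in $z$ reads $\Lambda z=z$, where
$\Lambda=-2E/\kappa^2$.

Apply Lemma~\ref{lem:sketch} and then Lemma~\ref{lem:stein}. Put
$\tilde y=y/\sqrt{1-t}\approx y$. Since
$\E\|J(\zeta)y\|^2\le\eta\E\|y\|^2$, we have $J(\tilde g)\tilde y\approx Jy$.
Thus
\[
E\approx R+2J(\tilde g)\tilde y+b(Y).
\]
Take the inner product with $N$ and average. The last term contributes exactly
zero, so
\[
\E\langle N,E\rangle=\E\langle N,R\rangle+2\E(N\tilde g,\tilde y)+o(m).
\]
All vectors here have mean square $O(m)$. We may therefore replace $N$,
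$N\tilde g$ and $\tilde y$ by $R$, $Rg$ and $y$. This gives
$-\E(y,Rg)=m-\frac12\E\langle R,E\rangle+o(m)$. Since
$\kappa^{-1}\|E\|_F^2-\frac12\langle R,E\rangle\ge-\kappa\|R\|_F^2/16$, we
conclude that
\[
\E\min\mathcal F\ge(1-\kappa/8)m-o(m).
\]

Now let $x^*=g+z^*$ be a closest solution, chosen farthest from
$\hat x^1=g-\frac12Rg$. Then
$\min\mathcal F\le\mathcal F(z^*,z^*)=-(z^*,Rg)+2\kappa\,d(g)^2$. As $\kappa$
is arbitrary and $\E\,d(g)^2=O(m)$, we get $\E(z^*,Rg)\le-m+o(m)$. By
\eqref{eq:upper} and Lemma~\ref{lem:moments},
\[
\E\|x^*-\hat x^1\|^2=\E\,d(g)^2+\E(z^*,Rg)+\tfrac14\E\|Rg\|^2
\le\frac m2-m+\frac m2+o(m)=o(m).
\]
In particular $z^*\approx-\frac12Rg$, and so $\E\,d(g)^2=m/2+o(m)$.

Finally, $x^1=g-\frac12J^Tf(G)R$, where $f(u)=1/u$ for $u\ge1/4$ and $f(u)=0$
otherwise. For $u\ge0$ we have $u(f(u)-1)^2\le4(u-1)^2$. Hence
$\|x^1-\hat x^1\|\le\|(G-I)R\|$, and $x^1\approx\hat x^1$ by
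Lemma~\ref{lem:moments}.
\end{proof}

\section{Special cases}\label{sec:special}

\subsection{Low-rank solutions of semidefinite programs}

Now let $\eta$ be arbitrary. We look for a solution $UU^T$ of the relaxation of
\eqref{eq:system}, with $U\in\R^{n\times r}$:
\begin{equation}\label{eq:rank}
\tr U^TA_iU=\tr A_i,\qquad i=1,\dots,m .
\end{equation}
In the variable $\sqrt r\,U$ this is a system \eqref{eq:system} with matrices
$A_i\otimes I_r/\sqrt r$. Its parameter is $\eta/r$, so
Theorem~\ref{thm:main} applies for large $r$.

\begin{corollary}\label{cor:rank}
Let $r\ge\eta/\eta(\eps)$, and let $U^0$ have independent $\mathcal N(0,1/r)$
entries. The mean squared Frobenius distance from $U^0$ to the solution set of
\eqref{eq:rank} differs from $m/(2r)$ by at most $\eps m/r$. The matrix
\[
U^1=U^0-\frac12\sum_i\big(\tr U^{0T}A_iU^0-\tr A_i\big)A_iU^0
\]
is within mean squared distance $\eps m/r$ of the closest solution.
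\end{corollary}

\subsection{Sparse and random systems}

Take a graph with $n$ vertices, $e$ edges and maximal degree $\Delta$. We want
unit vectors in $\R^r$, one for each vertex, with adjacent vectors orthogonal.
This is a system \eqref{eq:rank} with $m=n+e$ and $\eta=1+\Delta/2$. Suppose
that $r\ge(1+\Delta/2)/\eta(\eps)$, and start from independent
$\mathcal N(0,I/r)$ vectors. The least total squared displacement that meets
all the constraints has mean $(\frac12\pm\eps)(n+e)/r$. The approximation $U^1$
moves each vector using only its neighbors. The size of the graph does not
enter the condition on $r$.

At the other extreme, let $\cL$ be spanned by $m\le n$ independent matrices
from the Gaussian orthogonal ensemble. Then $\eta\le5m/n$ with probability
tending to one as $n\to\infty$; see \cite[Section~1.4.2]{BR}. On this event
Theorem~\ref{thm:main} applies whenever $m\le\eta(\eps)n/5$.

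\subsection{Rounding with an objective}

Gaussian rounding of the relaxation satisfies the equations only on average.
Let $\eta\le\eta(\eps)$ and $\ell=\sqrt{(\frac12+\eps)m}$. Passing from $x^0$
to $x^*$ makes all the equations exact, and changes the mean of any
$1$-Lipschitz objective by at most $\ell$.

The function $d$ is itself $1$-Lipschitz. By Gaussian concentration,
$d(x^0)\le\ell+u$ with probability at least $1-e^{-u^2/2}$ for every $u>0$.
Hence every set of Gaussian measure greater than $e^{-u^2/2}$ contains a point
within distance $\ell+u$ of an exact solution.

\section{Conclusions and future research}\label{sec:concl}

For systems \eqref{eq:system} with a Gaussian initial point, one spectral
condition, independent of the dimensions, ensures that a Newton step
approximates the closest exact solution with small relative error in the mean
square. A count of Hessian eigenvalues at critical points takes the place of
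uniform regularity of the derivative.

Several questions remain.
\begin{enumerate}
\item Theorem~\ref{thm:bound} is not constructive. Under the same condition,
can $x^1$ be refined to any accuracy in polynomial time?
\item What is the best dependence of $\eta(\eps)$ on $\eps$?
\item Which condition is needed when the equations also have linear terms?
\item Is there an analogue for the $\ell_1$ norm, where the Newton step is
sparse?
\end{enumerate}

\end{document}
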